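\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{\mathbb R}
\newcommand{\oQ}{\mathbb Q}
\newcommand{\oZ}{\mathbb Z}
\newcommand{\oT}{\mathbb T}
\newcommand{\EE}{\mathcal E}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\bfO}{\mathbf 0}
\newcommand{\bfi}{\mathbf i}
\newcommand{\sfT}{{\sf T}}
\newcommand{\haG}{\widehat G}
\newcommand{\hax}{\widehat x}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{The treewidth threshold for positive semidefinite matrix completion with a rank constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

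\begin{document}
\maketitle

\begin{abstract}
We study how simple the pattern of a partial correlation matrix can be while it remains $\NP$-hard to decide whether there is a positive semidefinite completion of rank at most $k$. On graphs of treewidth less than $k$ the rank constraint is void. We prove hardness at treewidth $k$, for every fixed $k\ge 2$. For $k=2$ the problem is strongly $\NP$-complete on circuits, a case left open by E.-Nagy, Laurent and Varvitsiotis, although it is polynomial on graphs of bounded treewidth when the entries are decimal fractions. For $k\ge 3$ it is hard even when all specified off-diagonal entries are zero. In particular, deciding whether a planar graph of treewidth three has an orthogonal representation in $\oR^3$ is $\NP$-hard. For the convex hull of the rank constrained elliptope, weak membership and weak optimization, with the accuracy given in binary, are polynomial below treewidth $k$ and $\NP$-hard at treewidth $k$.
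\end{abstract}

\section{Introduction}

Many hard problems that ask for a labeling of the nodes of a graph become easy on graphs of bounded treewidth. Coloring and maximum cut are standard examples. Both have geometric analogues, in which the labels are unit vectors in a space of fixed dimension. In this paper we show that these analogues are hard at the very first treewidth at which the dimension matters.

\begin{definition}
Let $G=(V,E)$ be a graph and $x\in\oR^E$. Unit vectors $u_i\in\oR^k$ $(i\in V)$ form a {\em Gram representation} of $x$ if $u_i^\sfT u_j=x_{ij}$ on every edge $\{i,j\}$. The least $k$ for which such vectors exist is the {\em Gram dimension} $\gd(G,x)$. We set
$$\EE_k(G)=\{x\in\oR^E:\gd(G,x)\le k\},\qquad \EE(G)=\bigcup_{k\ge1}\EE_k(G).$$
\end{definition}

View $x$ as a partial symmetric matrix with unit diagonal. It lies in the {\em elliptope} $\EE(G)$ when it has a positive semidefinite completion, and in $\EE_k(G)$ when it has one of rank at most $k$. A Gram representation of the zero vector is called an {\em orthogonal representation}, and $\gd(G,\bfO)$ is the (real) {\em orthogonality dimension} of $G$. E.-Nagy, Laurent and Varvitsiotis \cite{ELV} proved that the next two problems are $\NP$-hard for each fixed $k\ge2$.

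\medskip\noindent
{\em On input $G$ and $x\in\oQ^E$, is $x\in\EE_k(G)$?}

\smallskip\noindent
{\em On input $G$ and $x\in\oQ^E$, is $x\in\conv\EE_k(G)$?}

\medskip
For $k\ge 3$ their proof rests on the reduction of Peeters \cite{P96} from 3-coloring. For $k=2$ it rests on the result of Saxe \cite{Saxe} about embedding graphs with edge lengths 1 and 2 in the line. Both starting problems are polynomial on graphs of bounded treewidth, so these reductions give no hardness there. In the other direction, $\EE_k(G)=\EE(G)$ whenever $G$ has treewidth less than $k$ \cite{LV}. We close this gap.

For $k=2$ we show that the first problem is strongly $\NP$-complete on circuits (Theorem \ref{theocircuit}). This case is left open in the remark that ends Section 3 of \cite{ELV}: the natural reduction from Partition, which is also behind the treatment of wheels in \cite{Aspnes}, produces cosines whose bit size is not under control. We also show that the problem with $k=2$ is in $\NP$ for all graphs, and that it is polynomial on every minor-closed class that omits some circuit. This classifies all minor-closed classes. On graphs of bounded treewidth it is polynomial as soon as the denominators of the entries involve a bounded number of primes (Theorem \ref{theoalgo}). So in rank two, hardness at bounded treewidth comes entirely from the arithmetic of the entries.

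Our main result is that for $k\ge3$ no numerical data are needed at all. Deciding whether $\gd(G,\bfO)\le3$ is $\NP$-hard for planar graphs of treewidth at most 3, even with bounded degree and bounded pathwidth. For every fixed $k\ge3$, deciding whether $\gd(G,\bfO)\le k$ is $\NP$-hard at treewidth $k$ (Theorem \ref{theomain}). At smaller treewidth the answer is always yes. The key step is a planar graph of treewidth at most 3, with $O(\log 2q)$ nodes, whose orthogonal representations in $\oR^3$ force a prescribed squared cosine $p/q$ between two nodes (Proposition \ref{proprational}).

Finally, the second problem is $\NP$-hard at treewidth $k$ as well (Theorem \ref{theoconv}). The weak membership and weak optimization problems, raised in \cite[\S5]{ELV}, pass from polynomial to $\NP$-hard exactly at treewidth $k$, when the accuracy is written in binary (Theorem \ref{theoweak}).

\medskip
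Later work has strengthened \cite{ELV} in other directions. Hardness persists when the rank bound is relaxed \cite{HMRW,CH}; one of the reductions in \cite{HMRW} again starts from Partition. On general graphs, linear optimization over $\EE_k(G)$ was shown to be $\NP$-hard for $k=3$ by Kallaugher et al.\ \cite{KPTWY}, and APX-hard for each fixed $k$ by Piddock \cite{Pid}. Thus what is new in Theorem \ref{theoweak} is the restriction on the graph. On the algorithmic side, Haviv and Rabinovich \cite{HR} show that the orthogonality dimension is fixed-parameter tractable in the vertex cover number. Fomin et al.\ \cite{FGRS} solve the Euclidean problem in polynomial time for fixed dimension and fixed minimum fill-in. To our knowledge, the orthogonality dimension was not known to be hard on any class of bounded treewidth.

\medskip
{\bf Contents of the paper.}
Section \ref{secprel} collects known facts. Section \ref{secEk} deals with $\EE_k(G)$: first circuits, then algorithms for $k=2$, then the case $k\ge3$. Section \ref{secconv} deals with the convex hull, and Section \ref{secfinal} lists some questions. The hardness proofs do not depend on the algorithms of Section \ref{secalgo}.

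\medskip
{\bf Some notation.}
The $j$th edge of the circuit $C_n$ is $\{j,j+1\}$, with indices modulo $n$, and $x_j$ is its weight. We write $\nabla^pG$ for the join of $G$ with the complete graph $K_p$, and $\tw(G)$ for the treewidth. The imaginary unit is $\bfi$ and $\oT$ is the unit circle in the complex plane. ETH stands for the Exponential Time Hypothesis. By \cite{IPZ} it implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

\section{Preliminaries}\label{secprel}

\subsection{Treewidth and suspensions}

The treewidth of a clique sum of two graphs is the larger of their treewidths. A clique sum of two planar graphs is planar if the common clique is an edge, or a triangle that bounds a face in both graphs.

\begin{lemma}[\cite{LV}]\label{lemtw}
If $\tw(G)\le k-1$ then $\EE_k(G)=\EE(G)$.
\end{lemma}

Let $(x,\bfO)$ be the extension of $x$ by zeros to the edges of $\nabla^pG$. Then
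\begin{equation}\label{eqsusp}
\gd(\nabla^pG,(x,\bfO))=\gd(G,x)+p,\qquad \tw(\nabla^pG)=\tw(G)+p.
\end{equation}
For $d\in\oR_+^E$, let $\ed(G,d)$ be the least dimension in which the nodes can be placed with squared distances $d_{ij}$ along the edges. Putting the new node $0$ of $\nabla G=\nabla^1G$ at the origin gives
\begin{equation}\label{eqed}
\gd(G,x)=\ed(\nabla G,d),\quad\text{where } d_{0i}=1,\ \ d_{ij}=2-2x_{ij}.
\end{equation}

\subsection{Representations in the plane}

Let $x\in[-1,1]^E$, orient the edges of $G$ arbitrarily, and put
$$z_e=x_e+\bfi\sqrt{1-x_e^2}\in\oT.$$
For a signing $\epsilon\in\{\pm1\}^E$ and a circuit $C$ with a direction of traversal, let $w_\epsilon(C)$ be the product of $z_e^{\epsilon_e}$ over the forward edges of $C$ and of $z_e^{-\epsilon_e}$ over its backward edges. We use the criterion of \cite[\S3.2]{ELV} in multiplicative form.

\begin{lemma}\label{lemplane}
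For a connected graph $G$ with a spanning tree $T$, the following are equivalent.
\begin{description}
\item[(i)] $\gd(G,x)\le2$.
\item[(ii)] Some $f:V\to\oT$ has $f(v)/f(u)\in\{z_e,z_e^{-1}\}$ on each edge $e=(u,v)$.
\item[(iii)] Some signing $\epsilon$ has $w_\epsilon(C)=1$ for each fundamental circuit $C$ of $T$.
\end{description}
\end{lemma}

\begin{proof}
The inner product of $f(u),f(v)\in\oT$ is $\re(f(v)/f(u))$, so (i) and (ii) say the same. Multiplying the ratios around a circuit gives (iii). Conversely, given (iii), define $f$ along $T$ by $f(v)/f(u)=z_e^{\epsilon_e}$. The same relation then holds on the other edges.
\end{proof}

\section{Testing membership in $\EE_k(G)$}\label{secEk}

\subsection{The case $k=2$: circuits}

On a circuit, Lemma \ref{lemplane} asks whether some product $\prod_j z_j^{\pm1}$ equals 1. We encode a system of linear equations in this single condition, using one Gaussian prime for each equation. Rational primes are used in a similar way to prove strong hardness of Product Partition \cite{NBCK}. To keep the numbers small we begin with a sparse system.

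\begin{lemma}\label{lemsat}
From a 3SAT formula with $m$ clauses one can compute in polynomial time a matrix $A\in\{0,\pm1\}^{r\times 6m}$, with $r\le5m$ and at most three nonzero entries in each column, such that the formula is satisfiable if and only if $A\epsilon=0$ for some $\epsilon\in\{\pm1\}^{6m}$.
\end{lemma}

\begin{proof}
Each clause receives six $\pm1$ unknowns of its own, $y_1,y_2,y_3,\tau,\mu,\mu'$, and the equation
$$\sigma_1y_1+\sigma_2y_2+\sigma_3y_3-\tau+\mu+\mu'=0.$$
Here $y_l$ stands for the variable in the $l$th literal, and $\sigma_l=\pm1$ is the sign of that literal. Add an equation $y-y'=0$ for any two consecutive occurrences of the same variable, and an equation $\tau-\tau'=0$ for any two consecutive clauses. There are at most $5m$ equations, and each unknown appears in at most three.

The system is homogeneous, so we may assume that the common value of the $\tau$'s is 1. The $y$'s then describe a truth assignment, with 1 meaning true. The number $\sum_l\sigma_ly_l-1$ is $-4$ for a violated clause and lies in $\{-2,0,2\}$ for a satisfied one. Hence $\mu,\mu'$ can be chosen exactly for the satisfied clauses.
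\end{proof}

\begin{proposition}\label{propcircuit}
Given a 3SAT formula with $m$ clauses, let $n=6m+2$. One can compute in polynomial time numbers $z_1,\dots,z_n\in\oT$ with $\im z_j\ge0$ and $z_{n-1}=z_n=\bfi$, and positive integers $q_j=O((n\log n)^3)$ with $q_jz_j\in\oZ[\bfi]$, such that the following holds for $Q=q_1\cdots q_n$.
\begin{description}
\item[(i)] If the formula is satisfiable, then $\prod_jz_j^{\epsilon_j}=1$ for some $\epsilon\in\{\pm1\}^n$.
\item[(ii)] Otherwise, $|\prod_jz_j^{\epsilon_j}-1|\ge1/Q$ for all $\epsilon\in\{\pm1\}^n$.
\end{description}
\end{proposition}

\begin{proof}
Take $A$ from Lemma \ref{lemsat}, and let $p_1,\dots,p_r$ be the first $r$ primes congruent to 1 modulo 4. By the prime number theorem for arithmetic progressions they are $O(n\log n)$. So exhaustive search finds them, together with factorizations $p_l=\pi_l\bar\pi_l$ in $\oZ[\bfi]$, in polynomial time. For $j\le6m$ put
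$$z_j=\prod_{l=1}^r(\pi_l/\bar\pi_l)^{A_{lj}},\qquad q_j=\prod_{l=1}^rp_l^{|A_{lj}|},$$
and put $q_{n-1}=q_n=1$. Then $q_j\le p_r^3$, and $q_jz_j\in\oZ[\bfi]$ because $\pi_l/\bar\pi_l=\pi_l^2/p_l$.

Let $\epsilon'$ consist of the first $6m$ coordinates of $\epsilon$. We have
$$\prod_{j=1}^nz_j^{\epsilon_j}=-\epsilon_{n-1}\epsilon_n\prod_{l=1}^r(\pi_l/\bar\pi_l)^{(A\epsilon')_l}.$$
This gives (i), on choosing $A\epsilon'=0$ and $\epsilon_n=-\epsilon_{n-1}$. The $2r$ Gaussian primes $\pi_l,\bar\pi_l$ are pairwise non-associate. By unique factorization, the product differs from 1 whenever $A\epsilon'\ne0$. In that case $Q(\prod_jz_j^{\epsilon_j}-1)$ is a nonzero Gaussian integer, which gives (ii). Lastly, replace $z_j$ by $\bar z_j=z_j^{-1}$ if $\im z_j<0$. This affects none of the other assertions.
\end{proof}

We call the vector $x\in\oQ^{C_n}$ with $x_j=\re z_j$ the {\em circuit instance} of the formula. By Lemma \ref{lemplane},
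\begin{equation}\label{eqsat}
\gd(C_n,x)\le2\iff\text{the formula is satisfiable}.
\end{equation}
Note that $x$ always has a rational Gram representation in $\oR^3$. Indeed, the nodes $1,\dots,n-1$ can be labeled by $1,z_1,z_1z_2,\dots$ in a plane, and node $n$ by the normal vector of that plane. Together with Theorem \ref{theoalgo}(i) below, which gives membership in $\NP$, this proves:

\begin{theorem}\label{theocircuit}
Deciding whether $\gd(C_n,x)\le2$ is $\NP$-complete, even for rational $x\in\EE_3(C_n)$ whose entries have denominators $O((n\log n)^3)$. Under ETH it cannot be done in time $2^{o(n)}$.
\end{theorem}

By contrast, Saxe's problem of embedding a circuit with integer lengths in the line is Partition, which has a pseudo-polynomial algorithm. The same instances remove the difficulty with bit sizes for wheels that is pointed out in \cite{ELV}.

\begin{corollary}
It is $\NP$-hard to decide whether a wheel with spokes of length 1 and rational rim lengths can be realized in the Euclidean plane, even when numerators and denominators are written in unary.
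\end{corollary}

\begin{proof}
Give the $j$th rim edge the length $|1-z_j^2|=2\im z_j$. By (\ref{eqed}) and Lemma \ref{lemplane}, a realization exists if and only if $\prod_jz_j^{2\epsilon_j}=1$, that is $\prod_jz_j^{\epsilon_j}=\pm1$, for some $\epsilon$. Changing $\epsilon_n$ changes the sign of the latter product, so this is equivalent to satisfiability.
\end{proof}

\subsection{The case $k=2$: algorithms}\label{secalgo}

The reduction above uses long circuits and many primes. We now show that it needs both, unless $\mathcal P=\NP$. We may assume that $G$ is connected and that $x\in[-1,1]^E$.

If $x_e$ is rational and $|x_e|<1$, then $\oQ(z_e)$ is an imaginary quadratic field. Let $F_0=\oQ(\bfi)$ and let $F_1,\dots,F_r$ be the other fields that occur. Partition the edges accordingly into $E_0,\dots,E_r$, placing those with $x_e=\pm1$ in $E_0$. Two edges $e,e'$ with $|x_e|,|x_{e'}|<1$ give the same field exactly when $(1-x_e^2)(1-x_{e'}^2)$ is a rational square. Hence the partition can be found, and arithmetic in each $F_j$ carried out, in polynomial time.

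The compositum of the $F_j$ may have exponential degree. We avoid it by the next lemma, a form of the splitting theorem of Conway, Radin and Sadun \cite{CRS}.

\begin{lemma}\label{lemsplit}
Let $w_j\in F_j\cap\oT$, where the $F_j$ are finitely many distinct imaginary quadratic fields. If $\prod_jw_j=\pm1$, then every $w_j$ is $\pm1$.
\end{lemma}

\begin{proof}
We use induction on the number of fields, the case of one field being clear. If there are at least two, some automorphism $\sigma$ of the compositum is the identity on one of them and not on another. Let $J$ index the fields on which it is the identity. Then $\sigma(w_j)=w_j$ for $j\in J$, and $\sigma(w_j)=w_j^{-1}$ otherwise. Multiplying the relation by its image under $\sigma$ gives $\prod_{j\in J}w_j^2=1$. So the products over $J$ and over its complement are both $\pm1$, and induction applies to each.
\end{proof}

Write $w_\epsilon(C)=\prod_jw_{\epsilon,j}(C)$, where $w_{\epsilon,j}(C)\in F_j$ collects the factors from the edges in $E_j$. Put $z_{j,e}=z_e$ for $e\in E_j$, and $z_{j,e}=1$ otherwise. Given a rooted spanning tree $T$, let $L_j(v)$ be the set of all numbers $\pm\prod_ez_{j,e}^{\pm1}$, where $e$ runs over the path of $T$ from the root to $v$ and all signs are chosen independently.

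\begin{lemma}\label{lemdp}
Fix $t$. If $\tw(G)\le t$ and all the sets $L_j(v)$ have at most $N$ elements, then one can decide whether $\gd(G,x)\le2$ in time polynomial in $N$ and the input size.
\end{lemma}

\begin{proof}
Compute the sets $L_j(v)$, going down from the root. Then proceed in two steps.
\begin{enumerate}
\item For each $j\ge1$, find values $f_j(v)\in L_j(v)$ such that every edge $e=(u,v)$ satisfies $f_j(v)/f_j(u)=s_{j,e}z_{j,e}^{\pm1}$ for some $s_{j,e}\in\{\pm1\}$. Record such signs and put $s_e=\prod_{j\ge1}s_{j,e}$.
\item Find values $f_0(v)\in L_0(v)$ such that $f_0(v)/f_0(u)=s_ez_{0,e}^{\pm1}$ on every edge.
\end{enumerate}
Accept if all searches succeed. Each search has at most $N$ choices per node and one constraint per edge, so dynamic programming on a tree decomposition performs it within the stated time. If we accept, then $f=f_0f_1\cdots f_r$ satisfies Lemma \ref{lemplane}(ii).

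Conversely, let $\epsilon^*$ satisfy Lemma \ref{lemplane}(iii), and let $C$ range over the fundamental circuits. By Lemma \ref{lemsplit}, all $w_{\epsilon^*,j}(C)$ are $\pm1$. Thus step 1 has a solution, obtained by multiplying the numbers $z_{j,e}^{\epsilon^*_e}$ along $T$.

We must check that step 2 succeeds whichever solution was found. For $j\ge1$, let $\epsilon$ be the signing of $E_j$ given by the exponents in step 1. Multiplying around $C$ gives $w_{\epsilon,j}(C)=\prod_{e\in C}s_{j,e}$. The quotient $w_{\epsilon,j}(C)/w_{\epsilon^*,j}(C)$ is therefore $\pm1$. It is also a product of even powers of the $z_e$ with $e\in E_j$, hence a square in $F_j$. As $\bfi\notin F_j$, it equals 1. Consequently
$$w_{\epsilon^*,0}(C)\prod_{e\in C}s_e=w_{\epsilon^*}(C)=1.$$
So multiplying the numbers $s_ez_{0,e}^{\epsilon^*_e}$ along $T$ solves step 2.
\end{proof}

\begin{theorem}\label{theoalgo}
Consider the problem of deciding whether $\gd(G,x)\le2$ for $x\in\oQ^E$.
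\begin{description}
\item[(i)] It belongs to $\NP$.
\item[(ii)] For fixed $t$ and $\omega$, it is polynomial when $\tw(G)\le t$ and the product of the denominators of the $x_e$ has at most $\omega$ distinct prime factors.
\item[(iii)] On a minor-closed class of graphs, it is $\NP$-complete if the class contains all circuits, and polynomial otherwise.
\end{description}
\end{theorem}

\begin{proof}
(i) The certificate is a signing $\epsilon$. For each fundamental circuit $C$ compute the numbers $w_{\epsilon,j}(C)$, each in its own field. By Lemma \ref{lemsplit} it suffices to check that they are all $\pm1$ and have product 1.

(ii) Let $q_e$ be the denominator of $x_e$ and $D=\prod_eq_e$. The numbers $q_ez_e^{\pm1}$ are the roots of $X^2-2q_ex_eX+q_e^2$, so they are algebraic integers. Hence so are $Dw$ and $D/w$, for any $w\in L_j(v)$. The factorization of the fractional ideal $(w)$ thus involves only the prime ideals of $F_j$ that divide $D$. There are at most $2\omega$ of these, and each exponent has absolute value at most $2\log_2D$. The ring of integers of $F_j$ has at most six units. So Lemma \ref{lemdp} applies with $N=6(4\log_2D+1)^{2\omega}$.

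(iii) The first case follows from (i) and (\ref{eqsat}). Suppose that the class omits $C_c$. Its graphs have no circuit of length $c$ or more, and they have bounded treewidth since a planar minor is excluded \cite{RS}. Representations of the blocks can be rotated to agree at cut nodes, so we treat each block separately. In a 2-connected graph any two nodes lie on a common circuit. Hence a breadth-first search tree of a block has depth at most $c$, and Lemma \ref{lemdp} applies with $N=2^{c+1}$.
\end{proof}

Part (ii) covers entries from any fixed finite set of rationals, and also binary or decimal fractions of any length.

\subsection{The case $k\ge3$}\label{seck3}

Our plan is to simulate the weights of the circuit instance by orthogonality constraints in $\oR^3$. In this subsection all representations are orthogonal representations in $\oR^3$. A node and its unit vector are denoted by the same letter, and $[u,v]=(u^\sfT v)^2$.

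\begin{definition}
A {\em gadget} is a graph $\Gamma$ with two distinct nodes $a,b$, its {\em terminals}, such that $\Gamma$ together with the edge $\{a,b\}$ is planar and has treewidth at most 3. Its {\em range} is the set of numbers $[a,b]$ taken over all representations of $\Gamma$. The gadget has {\em value} $s$ if its range is $\{s\}$.
\end{definition}

Representations are preserved by orthogonal maps and by negating single vectors. Hence {\em every} pair of unit vectors $a,b$ with $[a,b]$ in the range extends to a representation of $\Gamma$.

To {\em insert} $\Gamma$ on an edge $\{u,v\}$ of another graph, delete that edge and attach a new copy of $\Gamma$ with terminals $u,v$. This replaces the constraint $[u,v]=0$ by the constraint that $[u,v]$ lie in the range of $\Gamma$. The resulting graph is a clique sum along $\{u,v\}$, possibly with that edge removed. So insertion preserves planarity and treewidth at most 3, and it still does so if the edge $\{u,v\}$ is put back.

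Simulating arithmetic by geometric constraints is an idea that goes back to von Staudt; see \cite{HSZ} for a version with cross products in $\oR^3$. The point here is to do it within planar graphs of treewidth 3. Let $W(d;u,v)$ be the wheel with hub $d$ and rim $(u,u^*,v^*,v)$. We call the triangle $\{d,u,v\}$ its {\em frame}. The five other edges are its {\em inner edges}.

\begin{lemma}\label{lemright}
Given unit vectors $d,u,v\in\oR^3$, one can choose unit vectors $u^*,v^*$ so that the ends of every inner edge of $W(d;u,v)$ are orthogonal if and only if
\begin{equation}\label{eqright}
u^\sfT v=(u^\sfT d)(d^\sfT v).
\end{equation}
Moreover, (\ref{eqright}) has a solution with any prescribed values $[u,d],[d,v]\in[0,1]$.
\end{lemma}

\begin{proof}
Let $u',v'$ be the projections of $u,v$ onto the plane $d^\perp$. Equation (\ref{eqright}) says that $u'\perp v'$. The inner edges say that $u^*,v^*$ is an orthonormal basis of $d^\perp$ with $u'\in\oR v^*$ and $v'\in\oR u^*$. Such a basis exists exactly when $u'\perp v'$, including the case where $u'$ or $v'$ is zero. For the last claim take $d=(1,0,0)$, $u=(\sqrt s,\sqrt{1-s},0)$ and $v=(\sqrt t,0,\sqrt{1-t})$.
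\end{proof}

\begin{lemma}\label{lemarith}
From gadgets of values $s$ and $t$, using at most one copy of each and at most two further nodes, one can build gadgets of value $1-s$, of value $st$, and, if $s>0$ and $t\le s$, of value $t/s$.
\end{lemma}

\begin{proof}
In each case we start from a planar graph of treewidth 3 with a triangle $\{a,b,c\}$. We insert the gadget of value $s$ on $\{a,b\}$, delete the edge $\{b,c\}$, and take $b,c$ as the new terminals.

For $1-s$, start from $K_4$ with nodes $a,b,c,w$. The constraints say that $a,c,w$ is an orthonormal basis, that $b\perp w$, and that $[a,b]=s$. They can be met, and they imply $[b,c]=1-s$.

For $st$, start from $W(a;b,c)$ and also insert the gadget of value $t$ on $\{a,c\}$. By Lemma \ref{lemright}, representations exist and satisfy $[b,c]=st$.

For $t/s$, do the same with $W(b;a,c)$. Now every representation has $t=s\,[b,c]$, and one exists because $t/s\in[0,1]$.
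\end{proof}

A single edge has value 0, but from it Lemma \ref{lemarith} only produces 0 and 1. This is to be expected, since a gadget with any other value cannot be 3-colorable. To get started we use the 8-node graph of Kochen and Specker \cite{KS}, also called the Clifton graph. Placing copies of it between the four diagonals of a cube is an idea from the study of quantum contextuality \cite{YO,Ram}. We verify the properties that we need.

\begin{lemma}\label{lemhalf}
There is a gadget of value $1/2$.
\end{lemma}

\begin{proof}
Draw $K_4$ in the plane with nodes $a,b,u,v$. Glue $W(u;a,b)$ and $W(v;a,b)$ into two of its faces, along their frames. Then delete all edges of $K_4$ except $\{u,v\}$. The result is a gadget $B$ with terminals $a,b$.

In a representation of $B$, extend $u,v$ to an orthonormal basis $u,v,w$, and let $a_l,b_l$ be the coordinates of $a,b$ in this basis. With $\tau=a^\sfT b$, Lemma \ref{lemright} gives $a_1b_1=a_2b_2=\tau$, whence $a_3b_3=-\tau$. Therefore $3|\tau|=\sum_l|a_l||b_l|\le1$. The vectors $a=(1,1,1)/\sqrt3$ and $b=(1,1,-1)/\sqrt3$ satisfy both instances of (\ref{eqright}), with $\tau=1/3$. So the largest element of the range of $B$ is $1/9$.

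Next insert $B$ on all six edges of a new $K_4$, and take two of its four nodes as terminals. This gadget has a representation, in which the four nodes are the vertices of a regular tetrahedron centered at the origin. In any representation, the Gram matrix $X$ of these nodes has trace 4 and rank at most 3. Applying the Cauchy--Schwarz inequality to its eigenvalues, we get
$$\frac{16}3\le\sum_{i,j}X_{ij}^2\le4+\frac{12}9=\frac{16}3.$$
Hence $X_{ij}^2=1/9$ for all $i\ne j$, and the gadget has value $1/9$.

Finally, $\frac1{l-1}=\frac{1/l}{1-1/l}$. Applying Lemma \ref{lemarith} for $l=9,8,\dots,3$ yields the value $1/2$.
\end{proof}

\begin{proposition}\label{proprational}
Given integers $0\le p\le q$ with $q\ge1$, one can construct in polynomial time a gadget of value $p/q$ with $O(\log 2q)$ nodes. Its maximum degree and its pathwidth are bounded by an absolute constant.
\end{proposition}

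\begin{proof}
Consider first a number $p/2^l\in[0,1]$. It is obtained from 0 by at most $2l+1$ operations $s\mapsto1-s$ and $s\mapsto s/2$. This is clear for $l=0$. For $l\ge1$, either $p/2^l$ or $1-p/2^l$ is half of a number in $[0,1]$ with denominator $2^{l-1}$.

Perform these operations on a single edge, using Lemmas \ref{lemarith} and \ref{lemhalf}. Each operation attaches a piece of bounded size that meets the current gadget only in its terminals $a,b$. The new terminals are $b$ and a new node $c$. As the range is symmetric in the terminals, we may always let $a$ be the older one. Then each node lies in at most three pieces, and these are consecutive. So the degrees are bounded, and the pieces form a path decomposition of bounded width whose last bag contains both terminals.

In general let $l=\lceil\log_2q\rceil$, and apply Lemma \ref{lemarith} to divide $p/2^l$ by $q/2^l$. The degrees stay bounded. For a path decomposition, list the bags of one gadget, then the five nodes of the wheel, then the bags of the other gadget in reverse order.
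\end{proof}

\begin{theorem}\label{theomain}
\begin{description}
\item[(i)] It is $\NP$-hard to decide whether $\gd(H,\bfO)\le3$ for planar graphs $H$ of treewidth at most 3, even when their maximum degree and pathwidth are bounded by a suitable absolute constant. Under ETH this cannot be decided in time $2^{o(N/\log N)}$, where $N$ is the number of nodes.
\item[(ii)] For fixed $k\ge3$, it is $\NP$-hard to decide whether $\gd(G,\bfO)\le k$ for the graphs $G=\nabla^{k-3}H$ with $H$ as in {\rm(i)}. These graphs have treewidth at most $k$.
\end{description}
\end{theorem}

\begin{proof}
Let $x\in\oQ^{C_n}$ be the circuit instance of a formula. Let $S$ be the graph formed by a circuit $(v_1,\dots,v_n)$, a path $(h_1,\dots,h_n)$ and the edges $\{h_j,v_j\}$. It is a subgraph of a prism, so it is planar with maximum degree 3. The bags
$$\{v_1,v_j,h_j,h_{j+1}\},\quad\{v_1,v_j,h_{j+1},v_{j+1}\}\qquad(j=1,\dots,n-1)$$
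form a path decomposition of width 3. Using Proposition \ref{proprational}, insert a gadget of value 1 on each edge $\{h_j,h_{j+1}\}$ of the path, and a gadget of value $x_j^2$ on each edge $\{v_j,v_{j+1}\}$ of the circuit. Call the result $H$.

The graph $H$ is planar, has treewidth at most 3 and bounded degree, and has $N=O(n\log n)$ nodes. To bound its pathwidth, choose for each gadget a bag of $S$ that contains its terminals. Directly after that bag, list the bags of the gadget, each enlarged by the chosen bag.

In a representation of $H$ all $h_j$ agree up to sign. So the $v_j$ lie in a common plane, and $v_j^\sfT v_{j+1}=\pm x_j$ for all $j$. Negating $v_2,\dots,v_n$ in turn where necessary, we obtain $v_j^\sfT v_{j+1}=x_j$ for $j<n$. This also holds for $j=n$, because $x_n=0$. Thus $\gd(C_n,x)\le2$.

Conversely, place a two-dimensional Gram representation of $x$ in a plane of $\oR^3$, and let every $h_j$ be a unit normal to that plane. This labeling extends to all the gadgets. By (\ref{eqsat}), we conclude that $\gd(H,\bfO)\le3$ if and only if the formula is satisfiable. Since $N/\log N=O(m)$, both claims in (i) follow. Part (ii) follows from (i) and (\ref{eqsusp}).
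\end{proof}

Graphs of treewidth less than $k$ are $k$-colorable and so satisfy $\gd(G,\bfO)\le k$. Also, $\gd(G,\bfO)\le2$ just means that $G$ is bipartite. Hence neither the treewidth nor the bound $k\ge3$ can be lowered. Through (\ref{eqed}) we obtain a version of Saxe's theorem for bounded treewidth.

\begin{corollary}
For fixed $k\ge3$, it is $\NP$-hard to decide whether $\ed(G,d)\le k$ for graphs of treewidth at most $k+1$ with squared distances $d\in\{1,2\}^E$.
\end{corollary}

\section{Testing membership in $\conv\EE_k(G)$}\label{secconv}

We use the construction of \cite[\S4]{ELV}, which erects a degenerate triangle on each edge. In order to treat the weak problems, we replace the extreme point argument given there by a quantitative one.

Let $x\in[-1,1]^E$. The graph $\haG$ arises from $G$ by adding, for each edge $e=(i,j)$, a node $e$ adjacent to $i$ and $j$. It has treewidth at most $\max\{\tw(G),2\}$, and it is planar if $G$ is. Put
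$$(\alpha_e,\beta_e)=\begin{cases}(4/5,\,3/5)&\text{if }x_e=0,\\(2x_e,\,-1)&\text{otherwise.}\end{cases}$$
In both cases $\alpha_e\beta_e\ne0$ and $\alpha_e^2+\beta_e^2+2\alpha_e\beta_ex_e=1$. So any unit vectors $u_i,u_j$ satisfy
\begin{equation}\label{eqnorm}
\|\alpha_eu_i+\beta_eu_j\|^2=1+2\alpha_e\beta_e(u_i^\sfT u_j-x_e).
\end{equation}
Extend $x$ to $\haG$ by $\hax_{ie}=\alpha_e+\beta_ex_e$ and $\hax_{je}=\alpha_ex_e+\beta_e$. Define the affine function
$$\Phi(y)=\sum_{e=(i,j)\in E}\big(1+\alpha_e^2+\beta_e^2+2\alpha_e\beta_ey_{ij}-2\alpha_ey_{ie}-2\beta_ey_{je}\big).$$
Substitution shows that $\Phi(\hax)=0$. The coefficient of each coordinate of $y$ is at most 4 in absolute value.

\begin{lemma}\label{lemhat}
\begin{description}
\item[(i)] If $x\in\EE_k(G)$ then $\hax\in\EE_k(\haG)$.
\item[(ii)] The function $\Phi$ is nonnegative on $\conv\EE_k(\haG)$. If it takes a value at most $\eta^2$ there, with $0\le\eta\le1$, then some unit vectors $u_i\in\oR^k$ $(i\in V)$ satisfy
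$$|u_i^\sfT u_j-x_e|\le\frac{3\eta}{|2\alpha_e\beta_e|}\quad\text{for all } e=(i,j)\in E.$$
\end{description}
\end{lemma}

\begin{proof}
For (i), label the node $e$ by $\alpha_eu_i+\beta_eu_j$, which is a unit vector by (\ref{eqnorm}). For (ii), as $\Phi$ is affine, it suffices to consider $y\in\EE_k(\haG)$. If $u$ is a Gram representation of $y$ in $\oR^k$, then
$$\Phi(y)=\sum_{e=(i,j)\in E}\|u_e-\alpha_eu_i-\beta_eu_j\|^2\ge0.$$
If this sum is at most $\eta^2$, then each norm $\|\alpha_eu_i+\beta_eu_j\|$ is within $\eta$ of 1. Its square is then within $3\eta$ of 1, and (\ref{eqnorm}) gives the claim.
\end{proof}

With $\eta=0$ we recover the equivalence of $x\in\EE_k(G)$ and $\hax\in\conv\EE_k(\haG)$ from \cite{ELV}. The graph $\widehat{C_n}$ is outerplanar, so Theorems \ref{theocircuit} and \ref{theomain} give:

\begin{theorem}\label{theoconv}
Testing membership in $\conv\EE_2(G)$ is $\NP$-hard for outerplanar graphs. For fixed $k\ge3$, testing membership in $\conv\EE_k(G)$ is $\NP$-hard for graphs of treewidth at most $k$ and entries in $\{0,3/5,4/5\}$. For $k=3$ the graphs may also be taken planar.
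\end{theorem}

We turn to the weak problems for $K=\conv\EE_k(G)$. Their input includes a rational accuracy $\gamma>0$, written in binary as in \cite{GLS}. In {\em weak membership} one is given a rational point $y$, and must distinguish the case where the Euclidean ball $B(y,\gamma)$ lies in $K$ from the case where it misses $K$. We take {\em weak optimization} in its value form: compute the minimum of a rational linear function over $K$ with additive error at most $\gamma$. We need a stable version of (\ref{eqsat}).

\begin{lemma}\label{lemstable}
Let $k\ge2$, let $x$ be the circuit instance of a formula, and let $\delta=(4knQ)^{-2}$, with $Q$ as in Proposition \ref{propcircuit}. Suppose that the nodes of $\nabla^{k-2}C_n$ are labeled by unit vectors in $\oR^k$ whose inner products differ from $(x,\bfO)$ by at most $\delta$ on every edge. Then the formula is satisfiable.
\end{lemma}

\begin{proof}
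Let $u_1,\dots,u_n$ label the circuit, and let the other $k-2$ vectors be the columns of a matrix $U$. By Gershgorin's theorem, $U^\sfT U\succeq(1-k\delta)I\succeq I/2$. Let $P=U(U^\sfT U)^{-1}U^\sfT$ be the projection onto the column space of $U$, with $P=0$ if $k=2$. Its kernel is a plane, and
$$\|Pu_j\|^2\le2\|U^\sfT u_j\|^2\le2k\delta^2\le\delta.$$
Write $u_j=Pu_j+\rho_jg_j$, with a unit vector $g_j\in\ker P$ and $\sqrt{1-\delta}\le\rho_j\le1$. Then
$$|u_j^\sfT u_{j+1}-g_j^\sfT g_{j+1}|\le\delta+(1-\rho_j\rho_{j+1})\le2\delta.$$
Identify $\ker P$ with the complex plane and put $w_j=g_{j+1}/g_j\in\oT$. We have $\prod_jw_j=1$ and $|\re w_j-x_j|\le3\delta$. Choose $\epsilon_j\in\{\pm1\}$ so that $\im w_j\cdot\im z_j^{\epsilon_j}\ge0$. Then
$$(\im w_j-\im z_j^{\epsilon_j})^2\le|(\im w_j)^2-(\im z_j)^2|=|(\re w_j)^2-x_j^2|\le6\delta.$$
Hence $|w_j-z_j^{\epsilon_j}|^2\le9\delta^2+6\delta\le9\delta$. Exchanging the factors one at a time, we find $|\prod_jz_j^{\epsilon_j}-1|\le3n\sqrt\delta<1/Q$. Now apply Proposition \ref{propcircuit}(ii).
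\end{proof}

\begin{theorem}\label{theoweak}
Fix $k\ge2$. Weak membership and weak optimization for $\conv\EE_k(G)$, with the accuracy in binary, are polynomial for graphs of treewidth at most $k-1$. Both are $\NP$-hard for graphs of treewidth at most $k$, and when $k=2$ even for outerplanar graphs.
\end{theorem}

\begin{proof}
Suppose that a graph has $M$ edges, and pick an edge $\{i,j\}$. Label the nodes by independent uniform random signs, except that $j$ copies, or negates, the sign of $i$. Taking expectations shows that $\conv\EE_1$ of the graph contains all standard basis vectors and their negatives. Hence $\conv\EE_k$ contains $B(0,1/M)$. It also lies in $[-1,1]^M$.

If $\tw(G)\le k-1$, then $\conv\EE_k(G)=\EE(G)$ by Lemma \ref{lemtw}. Weak optimization is then a semidefinite program over the correlation matrices, which the ellipsoid method solves in polynomial time. Given the above inner and outer bounds, weak membership reduces to weak optimization \cite[Chapter 4]{GLS}.

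For hardness, let $G=\nabla^{k-2}C_n$ and let $x$ be the circuit instance, extended by zeros. The graph $\haG$ has treewidth $k$. Put $K=\conv\EE_k(\haG)$ and $\eta=\delta/(4Q)$, which has polynomial bit size. If the formula is satisfiable, then $\hax\in K$ and $\min_K\Phi=0$. On each edge of $G$, either $|2\alpha_e\beta_e|=24/25$ or $|2\alpha_e\beta_e|=4|x_e|\ge4/Q$. In both cases $3\eta/|2\alpha_e\beta_e|\le\delta$. So by Lemmas \ref{lemhat} and \ref{lemstable}, an unsatisfiable formula gives $\min_K\Phi>\eta^2$. Weak optimization with $\gamma=\eta^2/3$ therefore decides satisfiability.

For weak membership, let $M$ be the number of edges of $\haG$ and put
$$\lambda=\frac{\eta^2}{10M},\qquad y=(1-\lambda)\hax,\qquad\gamma=\frac\lambda M.$$
If the formula is satisfiable, then $B(y,\gamma)=(1-\lambda)\hax+\lambda B(0,1/M)\subseteq K$. Every $y'\in B(y,\gamma)$ has $\|y'-\hax\|_1\le\lambda M+\gamma M\le2\lambda M$, and so $\Phi(y')\le8\lambda M<\eta^2$. Hence the ball misses $K$ if the formula is unsatisfiable.
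\end{proof}

\section{Concluding remarks}\label{secfinal}

Both hardness results of \cite{ELV} hold at treewidth $k$, and below that value the rank constraint disappears. What remains there is exact membership in $\EE(G)$, about which our reductions say nothing.

The high accuracy in Theorem \ref{theoweak} is needed for optimization. For fixed $k$ and bounded treewidth, dynamic programming over a net of the unit sphere minimizes $c^\sfT y$ over $\EE_k(G)$, with error at most $\gamma\|c\|_1$, in time polynomial in the input size and $1/\gamma$.

The field matters in Theorem \ref{theomain}. The reduction of Peeters works over every field. Over a fixed finite field, however, there are finitely many labels in dimension $k$, so the problem is polynomial at bounded treewidth. We do not know whether Theorem \ref{theomain} holds over the complex numbers, since the last step of its proof uses that the orthogonal complement of a vector is a real plane.

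Two more questions seem natural. Is the problem of Theorem \ref{theomain}(i) in $\NP$? And what is the least pathwidth at which it is hard? We have made no attempt to optimize the constants for the pathwidth and the degree.

\end{document}
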